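# Inference of transition rates from extinction times: closed-form inversion and sharp worst-case sample size

Claude

*Autonomous unpublished manuscript*

**Keywords:** extinction times, birth-death chains, protein folding kinetics, error propagation, minimax estimation

## Abstract

Zhou and Fok modelled a protein with $N$ domains as a birth-death chain and showed that extinction times and maximal sites determine its rates. Their error bound grows exponentially along the chain. We solve this inverse problem in closed form, characterize the admissible data, and find how much data is needed. Suppose that the rates lie in $[1/K,K]$ and that the free energies of the states $1,\dots,N$ differ by at most $B$. A sufficiently small error $D$ in the data then causes a relative error $O(n^5e^{3B}D)$ at site $n$, and the exponent 5 is optimal. Suppose also that $K\ge2$, $B\ge1$, $N\ge200B$ and $\epsilon\le1/16$. Then the number of trajectories needed in the worst case to recover all rates to relative error $\epsilon$, with probability $7/8$, is of order $N^7e^{4B}/\epsilon^2$. The constants depend only on $K$. The lower bound holds for every estimator based on extinction times and maximal sites.

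## 1. Introduction

Force-clamp experiments can follow a large protein as it unfolds one domain at a time [1]. Turning such records into rate constants is an inverse problem, and its practical value depends on how quickly the required amount of data grows with the size of the protein.

Zhou and Fok [2] modelled the number of unfolded domains as a birth-death chain on $\{0,\dots,N\}$. Each trajectory starts at 1 and ends at 0. Only its duration $T$ (the extinction time) and its maximal site $H$ are recorded. Theorem 1 of [2] states that the numbers
$$\Pi^{(n)}=P(H\le n),\qquad M^{(n)}=E[T\mid H\le n]$$
determine all the rates. Theorem 2 of [2] and its corollary bound the effect at site $n$ of a small data error $D$ by $D((1+\Gamma)^n-1)$, where $\Gamma$ is an unspecified bound on derivatives of the reconstruction. From simulations, the authors concluded that errors grow exponentially even when all rates equal 1, and that the necessary sample size grows exponentially with $N$.

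In this paper we show that, for bounded rates, any exponential cost comes from the height $B$ of the energy landscape. The cost of length is polynomial. Our main result, theorem 4, concerns chains with rates in $[1/K,K]$ and height at most $B$. It states that, up to factors depending only on $K$,
$$\frac{N^7e^{4B}}{\epsilon^2}\log\frac1\gamma$$
trajectories are sufficient, and in the worst case necessary, to recover all rates to relative error $\epsilon$ with probability $1-\gamma$. It assumes $K\ge2$, $B\ge1$, $N\ge200B$, $\epsilon\le1/16$ and $\gamma\le1/8$.

On the way we strengthen both theorems of [2]. Theorem 1 gives an explicit inverse and describes exactly which data can occur. Theorem 2 and corollary 1 replace the exponential error bound by an explicit one.

### 1.1. Inference from first passage data: existing methods

Bal and Chou [3] studied when exit time distributions determine a diffusion, and de la Peña, Gzyl and McDonald [4] treated random walks on trees. Radulescu and co-authors [5] recover the rates of an unbranched chain algebraically from an exactly known absorption time distribution. Newton and Vega Coso [6] reconstruct diffusions and finite chains from exact information on exit sides and exit times. These works are mainly concerned with identifiability.

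The closest statistical result that we know is also due to Newton and Vega Coso [7]. They find minimax rates for smooth diffusion coefficients when a uniformly distributed starting point, the exit side and the exit time are observed. As here, their upper bound uses conditional means, and their lower bound controls the full likelihood under perturbations with vanishing moments. Our setting has a fixed starting point, an observed maximum, no smoothness, and a length and height that may both grow. The hard perturbation is also different, since it alternates from site to site over a long stretch of the chain.

We use several classical tools. Passage times of birth-death chains are sums of independent exponentials, a fact that goes back to Karlin and McGregor [8]; see also [9, 10]. The description of a chain as a string of masses is due to Krein [11]. We also use the min-max principle and eigenvalue interlacing [12], and Le Cam's two-point method [13].

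## 2. Governing equations for the birth-death chain

The chain jumps from $k$ to $k+1$ at rate $\lambda_k$ and to $k-1$ at rate $\mu_k$, for $1\le k\le N$. All rates are positive except $\lambda_N=0$. Put $d_k=\lambda_k+\mu_k$. The master equation of the chain killed on leaving $\{1,\dots,n\}$ has the tridiagonal matrix $A^{(n)}$ with entries
$$A_{kk}=-d_k,\qquad A_{k+1,k}=\lambda_k,\qquad A_{k,k+1}=\mu_{k+1}.$$

We group trajectories by the exact value of the maximal site. Let
$$p_n=P(H=n),\quad q_n=P(H\ge n),\quad t_n=E[T\mid H=n],\quad \sigma_n^2=\operatorname{Var}(T\mid H=n).$$
With $\Pi^{(0)}=M^{(0)}=0$ we have
$$p_n=\Pi^{(n)}-\Pi^{(n-1)},\quad q_n=1-\Pi^{(n-1)},\quad p_nt_n=\Pi^{(n)}M^{(n)}-\Pi^{(n-1)}M^{(n-1)},\tag{2.1}$$
so $\{p_n,t_n\}$ is equivalent to the data used in [2].

The free energies, in thermal units, are defined by $U_1=0$ and $U_{k+1}-U_k=\log(\mu_{k+1}/\lambda_k)$. Let $\mathcal C(N,K,B)$ be the class of chains whose $2N-1$ positive rates lie in $[1/K,K]$ and which satisfy $\max_kU_k-\min_kU_k\le B$.

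Define masses, conductances and resistances by
$$m_k=e^{-U_k}/\mu_1,\qquad c_k=m_k\mu_k,\qquad x_k=\sum_{j=1}^k1/c_j,$$
with $c_{N+1}=0$ and $x_{N+1}=\infty$. Then $c_1=1$ and
$$\lambda_k=c_{k+1}/m_k,\qquad \mu_k=c_k/m_k.\tag{2.2}$$
Conversely, any positive masses and conductances with $c_1=1$ belong to the chain defined by (2.2).

For $y\in\mathbb R^n$, with $y_0=y_{n+1}=0$, put
$$\mathcal E_n(y)=\sum_{k=1}^{n+1}c_k(y_k-y_{k-1})^2,\qquad \mathcal M_n(y)=\sum_{k=1}^nm_ky_k^2.$$
We call such a pair of forms a *string*. If $S^{(n)}$ is the matrix of $\mathcal E_n$, then $-A^{(n)}=S^{(n)}\operatorname{diag}(m)^{-1}$. So the eigenvalues $0<\theta_1^{(n)}\le\dots\le\theta_n^{(n)}$ of $-A^{(n)}$ are the min-max values of $\mathcal E_n/\mathcal M_n$. Write
$$\alpha_i^{(n)}=1/\theta_i^{(n)},\qquad \tau_n=\sum_i\alpha_i^{(n)},\qquad\tau_0=0.$$
The $k$th diagonal entry of $(S^{(n)})^{-1}$ is the resistance of $x_k$ and $x_{n+1}-x_k$ in parallel. Taking the trace of $(-A^{(n)})^{-1}$ gives
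$$\tau_n=\sum_{k=1}^nm_kx_k\Big(1-\frac{x_k}{x_{n+1}}\Big).\tag{2.3}$$

### 2.1. Extinction times at a given maximal site

The first lemma is a form of the classical representation in [8–10].

**Lemma 1.** Given $H=n$, the time $T$ is distributed as a sum of $2n-1$ independent exponential variables with means $\alpha_i^{(n-1)}$ and $\alpha_i^{(n)}$. In particular $t_n=\tau_{n-1}+\tau_n$.

**Proof.** Let $\chi_n(s)=\det(sI-A^{(n)})$ and $\chi_0=1$. On $\{H=n\}$ the walker first reaches $n$ before 0, and then reaches 0 before $n+1$. The Laplace transform of each stage is an exit rate times a corner entry of a tridiagonal resolvent. The strong Markov property and Cramer's rule give
$$E[e^{-sT};H=n]=\frac{\lambda_1\cdots\lambda_{n-1}}{\chi_{n-1}(s)}\cdot\frac{\mu_1\cdots\mu_n}{\chi_n(s)}.$$
Divide by the value at $s=0$ and use $\chi_n(s)/\chi_n(0)=\prod_i(1+s\alpha_i^{(n)})$. ∎

**Lemma 2.** (Recurrence relations.) Put $w_n=m_nx_n^2$, $u_n=\tau_n-\tau_{n-1}$ and $u_0=t_0=0$. Then $q_n=1/x_n$, and
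$$u_n+u_{n-1}=t_n-t_{n-1},\qquad u_n=p_n(w_1+\dots+w_n),\tag{2.4}$$
$$1/d_n\le p_nw_n\le u_n\le\sigma_n\le t_n.\tag{2.5}$$

**Proof.** The function $k\mapsto x_k$, with $x_0=0$, is harmonic for the chain on $\{1,\dots,N-1\}$. Optional stopping gives $q_n=x_1/x_n=1/x_n$.

The first identity in (2.4) follows from lemma 1. Equation (2.3) reads $\tau_n=\sum_{k\le n}w_k(q_k-q_{n+1})$, and subtracting $\tau_{n-1}$ gives the second.

Next,
$$\frac1{p_nw_n}=\frac{1/x_n+c_{n+1}}{m_n}\le\frac{c_n+c_{n+1}}{m_n}=d_n,$$
and $p_nw_n\le u_n$ by (2.4). Interlacing gives $\alpha_{i+1}^{(n)}\le\alpha_i^{(n-1)}$, so $u_n\le\alpha_1^{(n)}$. Finally, $\sigma_n$ and $t_n$ are the $\ell^2$ and $\ell^1$ norms of the list of means in lemma 1, so $\alpha_1^{(n)}\le\sigma_n\le t_n$. ∎

**Lemma 3.** Every chain in $\mathcal C(N,K,B)$ satisfies, for $1\le n\le N$,
$$1/q_n\le K^2ne^B,\qquad 1/p_n\le2K^4n^2e^{2B},\qquad \tau_n\le t_n\le2Kn^2e^B.$$

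**Proof.** For $j,k\le N$ we have $c_k/c_j\le K^2e^B$ and $m_k/c_j\le Ke^B$. Hence $x_k=c_1x_k$ and $c_kx_k$ are at most $K^2ke^B$, and $m_kx_k\le Kke^B$. Now use $1/p_n=x_nx_{n+1}c_{n+1}$ for $n<N$, together with $1/p_N=x_N$, equation (2.3) and lemma 1. ∎

## 3. Reconstruction of the transition rates

### 3.1. Inference of $\lambda_n$ and $\mu_n$ in closed form

**Theorem 1.** Let $p_1,\dots,p_N$ be positive with sum 1, and let $t_1,\dots,t_N$ be real. Put $q_n=1-\sum_{k<n}p_k$, $u_0=t_0=0$ and
$$u_n=t_n-t_{n-1}-u_{n-1},\qquad w_1=\frac{u_1}{p_1},\qquad w_n=\frac{u_n}{p_n}-\frac{u_{n-1}}{p_{n-1}}\quad(n\ge2).\tag{3.1}$$
These data come from a birth-death chain if and only if every $w_n$ is positive. The chain is then unique, and
$$\lambda_n=\frac{q_{n+1}}{q_np_nw_n},\qquad\mu_1=\frac1{w_1},\qquad\mu_n=\frac{q_{n-1}}{q_np_{n-1}w_n}\quad(n\ge2).\tag{3.2}$$

**Proof.** If the data come from a chain, lemma 2 shows that (3.1) returns $w_n=m_nx_n^2>0$. Since $x_n=1/q_n$,
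$$m_n=w_nq_n^2,\qquad c_1=1,\qquad c_{n+1}=q_nq_{n+1}/p_n.\tag{3.3}$$
Substituting in (2.2) gives (3.2).

Conversely, suppose every $w_n$ is positive, and define a chain by (3.3). It has $x_n=1/q_n$ and $m_nx_n^2=w_n$. By lemma 2 it has the prescribed $p_n$, then the prescribed $u_n$, and then the prescribed $t_n$. ∎

Exponential holding times are not needed for (3.2). Suppose that the holding times are independent of the sequence of jumps and have mean $1/d_k$ at site $k$. The conditional mean of $T$ given that sequence is then unchanged, and so are $p_n$ and $t_n$. Thus (3.2) still recovers the jump probabilities and mean holding times.

### 3.2. Error propagation

Let $\hat p_k,\hat t_k$ be perturbed data with $\sum\hat p_k=1$. Hats denote quantities computed from them by (3.1) and (3.2). We measure relative error by
$$\operatorname{err}_n=\max\big\{|\log(\hat\lambda_n/\lambda_n)|,\ |\log(\hat\mu_n/\mu_n)|\big\}.$$
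The first entry is omitted when $n=N$. An undefined or non-positive estimate has infinite error. Put
$$r_k=|\hat p_k/p_k-1|,\qquad e_n=\sum_{k=1}^n(-1)^{n-k}(\hat t_k-t_k),\qquad e_0=0.$$
Let $\rho_n$ be the largest of $r_{n-1}$, $r_n$ and $|\hat q_k/q_k-1|$ for $|k-n|\le1$. Here and in the next theorem, terms with $k\notin\{1,\dots,N\}$ are omitted.

**Theorem 2.** For any chain and any site $n$, let
$$Z_n=\rho_n+d_n\sum_{k=n-1}^{n}\big(|e_k-e_{k-1}|+u_kr_k\big).$$
If $Z_n\le1/4$, then $\operatorname{err}_n\le6Z_n$.

An error in $t_k$ enters $e_n-e_{n-1}$ with a coefficient of modulus at most 2, however far $n$ is from $k$.

**Proof.** By (3.1) and induction, $\hat u_k-u_k=e_k-e_{k-1}$. For $k\in\{n-1,n\}$ we have $\hat p_k\ge\frac34p_k$, so
$$\Big|\frac{\hat u_k}{\hat p_k}-\frac{u_k}{p_k}\Big|\le\frac4{3p_k}\big(|e_k-e_{k-1}|+u_kr_k\big).$$
Also $1/(p_nw_n)\le d_n$ by (2.5), and $1/(p_{n-1}w_n)=\mu_nq_n/q_{n-1}\le d_n$ by (3.2). Therefore
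$$|\hat w_n/w_n-1|\le\tfrac43(Z_n-\rho_n)\le\tfrac13.$$
Each formula in (3.2) has at most three further factors, each with relative error at most $\rho_n$. Since $|\log(1+z)|\le2|z|$ for $|z|\le1/2$, we get $\operatorname{err}_n\le6\rho_n+\frac83(Z_n-\rho_n)\le6Z_n$. ∎

We now state the bound in the variables of [2].

**Corollary 1.** Let the chain lie in $\mathcal C(N,K,B)$. Suppose every $\Pi^{(k)}$ and $M^{(k)}$ is perturbed by at most $D$, with $\hat\Pi^{(N)}=1$. There is a constant $C_K$, depending only on $K$, such that
$$\operatorname{err}_n\le C_Kn^5e^{3B}D$$
whenever the right side is at most 1.

**Proof.** If $C_K$ is large, the hypothesis and lemma 3 give $D\le1$ and $|\hat p_k-p_k|\le2D\le p_k/2$ for $k\le n$. By (2.4), $t_k$ increases with $k$, so $M^{(k-1)},M^{(k)}\le t_k$. Then (2.1) gives $|\hat p_k\hat t_k-p_kt_k|\le2D(t_k+2)$, and so
$$|\hat t_k-t_k|\le8D(t_k+1)/p_k=O_K(k^4e^{3B}D).$$
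Summing gives $|e_k|=O_K(n^5e^{3B}D)$ for $k\le n$. Lemma 3 also gives $u_kr_k\le2Dt_k/p_k=O_K(n^4e^{3B}D)$ and $\rho_n=O_K(n^2e^{2B}D)$. Apply theorem 2. ∎

Example 1 shows that the exponent 5 cannot be lowered.

### 3.3. Algorithm details and sampling error

**Algorithm 1.** Inference of the rates in $O(L+N)$ operations.

*Input:* independent pairs $(T_j,H_j)$, $j=1,\dots,L$.

1. Set $\hat N=\max_jH_j$.
2. For $n\le\hat N$, let $\hat p_n$ be the fraction of pairs with $H_j=n$, and let $\hat t_n$ be the average of their times.
3. Evaluate (3.1) and (3.2).

*Output:* $\hat\lambda_1,\dots,\hat\lambda_{\hat N-1}$ and $\hat\mu_1,\dots,\hat\mu_{\hat N}$.

When all $\hat p_n$ and $\hat w_n$ are positive, the empirical data are the exact data of a unique chain. In exact arithmetic, the algorithm of [2] then returns the same rates.

**Theorem 3.** For any chain, put $d=\max_nd_n$ and $V=d^2\sum_{k=1}^N\sigma_k^2/p_k$. For $0<\epsilon\le1$, algorithm 1 satisfies
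$$P\big(\max_n\operatorname{err}_n>\epsilon\big)\le\frac{5292\,V}{L\epsilon^2}.$$
On $\mathcal C(N,K,B)$ we have $V\le32K^8N^7e^{4B}$.

**Proof.** Let $z=\epsilon/42$, and let $G$ be the event that $d\,u_kr_k\le z$ for all $k$. Since $E r_k^2\le1/(Lp_k)$ and $u_k\le\sigma_k$, Chebyshev's inequality gives $P(G^c)\le V/(Lz^2)$.

By (2.5), $d\,u_k\ge1$. So on $G$ all $r_k$ are at most $z$, and hence so are all $\rho_n$. In particular, each maximal site $k$ occurs at least $Lp_k/2$ times, and $\hat N=N$.

Condition on values of $H_1,\dots,H_L$ for which $G$ holds. The variables $(-1)^k(\hat t_k-t_k)$ are then independent and centred, with variances at most $2\sigma_k^2/(Lp_k)$. Their partial sums are $\pm e_n$. By Kolmogorov's maximal inequality, the event $d\max_n|e_n|>z$ has conditional probability at most $2V/(Lz^2)$.

Thus, outside an event of probability at most $3V/(Lz^2)$, every $Z_n$ is at most $7z=\epsilon/6$, and theorem 2 applies. The bound on $V$ follows from $d\le2K$, $\sigma_k\le t_k$ and lemma 3. ∎

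## 4. Minimum number of extinction times

Algorithm 1 keeps only two numbers per site. We now show that the rest of the sample cannot improve its worst-case order. Throughout this section
$$K\ge2,\qquad B\ge1,\qquad N\ge200B,\qquad0<\epsilon\le1/16.\tag{4.1}$$
The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. We write $\Delta y_k=y_{k+1}-2y_k+y_{k-1}$.

### 4.1. Two chains that are hard to distinguish

Put
$$\eta=2\epsilon,\qquad\ell=\lfloor N/24\rfloor,\qquad J=\lfloor(B-\tfrac12)/\log2\rfloor,\qquad R=2^J.$$
Then $\eta\le1/8$, $\ell\ge\max(8,J)$, $24\ell\le N\le27\ell$ and $R\ge e^B/4$.

The background landscape has five wells separated by four barriers. Let
$$\Omega=\bigcup_{j=0}^3[5j\ell,(5j+1)\ell]\ \cup\ [20\ell,N],$$
$$\bar m_k=2^{-\min(J,\operatorname{dist}(k,\Omega))}\quad(0\le k\le N),\qquad c_k=\min(\bar m_{k-1},\bar m_k)\quad(1\le k\le N).$$
On the plateaus $[(5j+2)\ell,(5j+4)\ell]$, $0\le j\le3$, all conductances equal $1/R$. On $[20\ell,N]$, all background masses and conductances equal 1.

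In the last well we place an alternating perturbation with a slowly varying amplitude:
$$\omega_k=\eta(-1)^k\Big(1-\frac{|k-22\ell|}{\ell}\Big)_+,\qquad\zeta=\frac{\Delta\omega}{16},\qquad b=\Delta\zeta,\qquad\xi_k=\zeta_k+\zeta_{k+1}.$$
These sequences vanish outside $\mathcal I=[21\ell-1,23\ell+1]$. From the definitions,
$$|b_k|\le\eta,\qquad|b_{22\ell}|=\eta\Big(1-\frac3{4\ell}\Big)>\frac\eta2,\qquad\sum_kk^jb_k=0\quad(j=0,1,2),\tag{4.2}$$
$$|\omega_k+\omega_{k+1}|\le\frac\eta\ell,\qquad|\xi_k|\le\frac\eta{4\ell},\qquad b_k+b_{k+1}=\Delta\xi_k.\tag{4.3}$$

The chains $+$ and $-$ have conductances $c_k$ and masses $m_k^\pm=\bar m_k\pm b_k$. Their positive rates lie in $[1/2,8/7]$, and their energy ranges are at most $\log R+\log(9/7)\le B$. So both belong to $\mathcal C(N,K,B)$. By (4.2),
$$|\log(\mu^+_{22\ell}/\mu^-_{22\ell})|\ge2|b_{22\ell}|>2\epsilon.\tag{4.4}$$
The two chains have the same $x_n$, and hence the same $p_n$. Since $x_n\ge2\ell R$ for $n\ge20\ell$,
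$$p_n\le(2\ell R)^{-2}\quad(20\ell\le n<N),\qquad p_N\le(2\ell R)^{-1}.\tag{4.5}$$
Replacing $\omega$ by $-\omega$ exchanges the chains and preserves all these properties.

### 4.2. Comparison of means and spectra

**Lemma 4.** We have $|t_n^+-t_n^-|\le\eta/\ell$ for $20\ell<n<N$, and $t_N^+=t_N^-$.

**Proof.** For $20\ell\le k\le n<N$ we have $x_{n+1}-x_k=n+1-k$. So (2.3) and summation by parts give
$$\tau_n^+-\tau_n^-=2\sum_kb_k\Big[(n+1-k)_+-\frac{(n+1-k)_+^2}{x_{n+1}}\Big]=2\zeta_{n+1}-\frac{\omega_{n+2}-\omega_n}{8x_{n+1}}.$$
By (4.3), the last fraction has modulus at most $\eta/(4\ell)$. Adding the identities for $n-1$ and $n$ gives $|t_n^+-t_n^-|\le2|\xi_n|+\eta/(2\ell)\le\eta/\ell$.

The displayed expression vanishes at $n=N-1$. Also $\tau_N^+-\tau_N^-=2\sum b_kx_k=0$, because $x_k$ is affine on $\mathcal I$. ∎

**Lemma 5.** For either chain and $20\ell\le n\le N$,
$$\alpha_3^{(n)}\ge R\ell^2/2,\qquad\sum_i\alpha_i^{(n)}\le CN^2R,\qquad\sum_{i\ge5}\alpha_i^{(n)}\le CN^2.$$

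**Proof.** For $j=1,2,3$, take the function that equals 1 on $[(5j-1)\ell,(5j+2)\ell]$ and falls linearly to 0 over $\ell$ edges on each side. These three functions are orthogonal for both forms. Each has $\mathcal E_n=2/(R\ell)$ and $\mathcal M_n\ge\ell$. The min-max principle gives the first bound. The second is lemma 3 with $K=2$.

For the third, impose $y=0$ at $5\ell,10\ell,15\ell,20\ell$. The left endpoint of every component of $\Omega$ is now clamped. By interlacing, $\sum_{i\ge5}\alpha_i^{(n)}$ is at most the sum of the reciprocal eigenvalues of this constrained string. That sum is $\sum_km_kG_k$, where $G_k$ is the effective resistance from $k$ to the clamped sites.

Walk from $k$ to a nearest component of $\Omega$, and then to its left endpoint. Along this path $\bar m$ does not decrease, so every edge has conductance at least $\bar m_k$. Hence $m_kG_k\le\frac98N$, which proves the third bound. ∎

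We also need the strings formed by the last well alone. Let $a=20\ell$ and $n\in\{N-1,N\}$, and put
$$\mathcal E'(y)=\sum_{k=a+1}^{n+1}c_k(y_k-y_{k-1})^2,\qquad\mathcal M'^{\pm}(y)=\sum_{k=a}^nm_k^\pm y_k^2,\qquad y_{n+1}=0.$$
We call these *auxiliary strings*. The left end is either free, or clamped by $y_a=0$. The right end is clamped when $n=N-1$, and free when $n=N$ because $c_{N+1}=0$.

The next lemma is the central estimate. It holds for a perturbation of fixed size, without linearizing in $\eta$.

**Lemma 6.** Let $(\mathcal E,\mathcal M^\pm)$ be one of the strings $(\mathcal E_n,\mathcal M_n^\pm)$, or an auxiliary string. For each nonzero eigenvalue $\theta_i^\pm$, put $\alpha_i^\pm=1/\theta_i^\pm$ and $\alpha_i^*=\max(\alpha_i^+,\alpha_i^-)$. Then $7/9\le\alpha_i^+/\alpha_i^-\le9/7$, and
$$|(\alpha_i^+)^2-(\alpha_i^-)^2|\le C\eta\,(1+\alpha_i^*/N).$$

**Proof.** By the min-max principle, $\alpha_i^+/\alpha_i^-$ lies between $(1-\eta)/(1+\eta)$ and its reciprocal. This proves the first claim, and also the second when $\alpha_i^*\le1$.

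Otherwise we may assume by symmetry that $\theta:=\theta_i^-=1/\alpha_i^*<1$. Let $Y$ be the span of the first $i$ eigenvectors of the $-$ string, and let $S$ be the matrix of $\mathcal E$. Take $y\in Y$ with $\mathcal M^-(y)=1$, extended by zero to $k>n$. Expanding in eigenvectors gives $\mathcal E(y)\le\theta$ and $\sum(Sy)_k^2/m_k^-\le\theta^2$. By Cauchy–Schwarz, $\sum|y_k(Sy)_k|\le\theta$.

*An alternating sum.* The products $P_k=y_ky_{k+1}$ satisfy
$$\Delta P_k=y_k\Delta y_k+y_{k+1}\Delta y_{k+1}+2(y_{k+1}-y_k)^2.$$
For $a<k<N$, the term $y_k\Delta y_k$ equals $-y_k(Sy)_k$ if $k\le n$, and vanishes if $k>n$. Hence $\sum_{k\in\mathcal I}|\Delta P_k|\le4\theta$. By (4.3) and summation by parts,
$$\Big|\sum_k(b_k+b_{k+1})y_ky_{k+1}\Big|=\Big|\sum_k\xi_k\Delta P_k\Big|\le\frac{\eta\theta}{\ell}.\tag{4.6}$$

*A diagonal change of variables.* Put
$$\beta=\frac{\theta}{2-\theta}\le\theta,\qquad h_k=\Big(\frac{1+\beta b_k}{1-\beta b_k}\Big)^{1/2}.$$
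On $\mathcal I$ we have $h_k^2(2-\theta m_k^+)=2-\theta m_k^-$, and elsewhere $h_k=1$. So the diagonal terms of the two forms below agree, and
$$(\mathcal E-\theta\mathcal M^+)(hy)=(\mathcal E-\theta\mathcal M^-)(y)-2\sum_k(h_kh_{k+1}-1)y_ky_{k+1}.\tag{4.7}$$
From
$$(h_kh_{k+1})^2-1=\frac{2\beta(b_k+b_{k+1})}{(1-\beta b_k)(1-\beta b_{k+1})}$$
we obtain $h_kh_{k+1}-1=\beta(b_k+b_{k+1})(1+O(\theta))$.

By (4.3), $|b_k+b_{k+1}|\le\eta/\ell$. Where this quantity is nonzero, both masses $m_k^-,m_{k+1}^-$ are at least $7/8$. Together with (4.6), this shows that the sum in (4.7) is $O(\eta\theta^2/N)$.

The first term on the right of (4.7) is non-positive, and $\mathcal M^+(hy)\ge(7/9)^2$. The min-max principle, applied to the $i$-dimensional space $hY$, gives
$$\theta\le\theta_i^+\le\theta+C\eta\theta^2/N.$$
Thus $0\le\alpha_i^--\alpha_i^+\le C\eta/N$. Multiplying by $\alpha_i^-+\alpha_i^+\le2\alpha_i^*$ finishes the proof. ∎

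Trajectories with $H=N$ are far more frequent than those with $H=N-1$. For them we need a stronger estimate.

**Lemma 7.** For $n\in\{N-1,N\}$, the strings $(\mathcal E_n,\mathcal M_n^\pm)$ satisfy
$$\sum_i|(\alpha_i^+)^2-(\alpha_i^-)^2|\le C\eta N.$$

**Proof.** Let $C_0$ be a large absolute constant. By lemmas 5 and 6, the terms with $i\ge5$ contribute $O(\eta N)$, and so do the terms with $i\le4$ and $\alpha_i^*\le C_0N^2$. By symmetry, it remains to bound one term for which
$$\theta:=\theta_i^-=1/\alpha_i^*<1/(C_0N^2).$$

*Determinants of the auxiliary strings.* Fix an auxiliary string. Let $S$ be the matrix of $\mathcal E'$, and let $\beta_j^\pm$ be the reciprocals of its nonzero eigenvalues. We claim that
$$\det(S-\theta\operatorname{diag}m^\pm)=F(\theta)\prod_j(1-\theta\beta_j^\pm),\qquad\sum_j\beta_j^+=\sum_j\beta_j^-\le CN^2,\tag{4.8}$$
where $F(\theta)\ne0$ does not depend on the sign.

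If at least one end is clamped, then $F=\det S$ and $\sum\beta_j^\pm=\sum m_k^\pm(S^{-1})_{kk}$. Here $(S^{-1})_{kk}$ is $k-a$, $N-k$ or $(k-a)(N-k)/(N-a)$. The claim follows from (4.2).

If both ends are free, $S$ is the Laplacian of a path. Its principal minor with one index deleted is 1, and its principal minor with two indices $k<l$ deleted is $l-k$. Comparing the coefficients of $\theta$ and $\theta^2$ gives
$$F(\theta)=-\theta\sum_km_k^\pm,\qquad\sum_j\beta_j^\pm=\frac{\sum_{k<l}m_k^\pm m_l^\pm(l-k)}{\sum_km_k^\pm}.$$
The total mass is $N-a+1$ for both signs. The part of the numerator that is odd in $b$ is $\sum_kb_k\sum_{l=a}^N|l-k|$. It vanishes by (4.2), since the inner sum is quadratic in $k$. This proves (4.8).

For $C_0$ large, all $\theta\beta_j^\pm$ are at most $1/2$. On $[0,1/2]$ the function $\phi(z)=z+\log(1-z)$ satisfies $|\phi(z)-\phi(z')|\le|z^2-z'^2|$. The linear terms cancel by (4.8), so lemma 6 gives
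$$\Big|\log\frac{\det(S-\theta\operatorname{diag}m^+)}{\det(S-\theta\operatorname{diag}m^-)}\Big|\le\theta^2\sum_j|(\beta_j^+)^2-(\beta_j^-)^2|\le C\eta N\theta^2.\tag{4.9}$$

*Eliminating the last well.* Define
$$W^\pm=\min\{(\mathcal E'-\theta\mathcal M'^{\pm})(y):y_a=1\}.$$
The minimum exists because the form is positive definite on $\{y_a=0\}$. By the Schur complement formula, $W^\pm$ is the determinant in (4.8) with a free left end, divided by the one with a clamped left end. For $C_0$ large, (4.9) therefore gives
$$|W^+-W^-|\le\delta|W^+|,\qquad\delta=C\eta N\theta^2\le\tfrac12.$$

Write $\mathcal E_n-\theta\mathcal M_n^\pm=\Lambda+(\mathcal E'-\theta\mathcal M'^{\pm})$. The form $\Lambda$ involves only $y_1,\dots,y_a$ and does not depend on the sign. Let $Y$ be the span of the first $i$ eigenvectors of $(\mathcal E_n,\mathcal M_n^-)$. For $y\in Y$,
$$\Lambda(y)+W^-y_a^2\le(\mathcal E_n-\theta\mathcal M_n^-)(y)\le0.\tag{4.10}$$

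Let $\tilde y$ equal $y$ on $k\le a$, and equal $y_a$ times the minimizer for $W^+$ on $k\ge a$. The linear map $y\mapsto\tilde y$ is injective on $Y$. Indeed, if $y$ vanishes on $k\le a$, then (4.10) and positive definiteness force $y=0$. Using (4.10) again,
$$(\mathcal E_n-\theta\mathcal M_n^+)(\tilde y)=\Lambda(y)+W^+y_a^2\le\delta|W^+|y_a^2\le\delta(\mathcal E_n+\theta\mathcal M_n^+)(\tilde y).$$
The last step holds because $W^+y_a^2=(\mathcal E'-\theta\mathcal M'^{+})(\tilde y)$.

The min-max principle now gives $\theta\le\theta_i^+\le\theta(1+\delta)/(1-\delta)$. Hence
$$0\le(\alpha_i^-)^2-(\alpha_i^+)^2\le4\delta/\theta^2=O(\eta N).\qquad∎$$

### 4.3. The optimal sample size

Let $L^*$ be the least $L$ for which some estimator achieves $\max_n\operatorname{err}_n\le\epsilon$ with probability at least $1-\gamma$, for every chain in $\mathcal C(N,K,B)$. The estimator may be any function of $L$ independent pairs $(T_j,H_j)$, and it may know $N$, $K$ and $B$.

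**Theorem 4.** Assume (4.1) and $0<\gamma\le1/8$. There are absolute constants $c,C>0$ such that
$$c\,\frac{N^7e^{4B}}{\epsilon^2}\log\frac1\gamma\ \le\ L^*\ \le\ CK^8\,\frac{N^7e^{4B}}{\epsilon^2}\log\frac1\gamma.$$

**Proof.** *Upper bound.* By theorem 3, algorithm 1 succeeds with probability at least $3/4$ on a block of $CK^8N^7e^{4B}/\epsilon^2$ pairs. We use the standard median device. Run the algorithm on independent blocks, their number being the least odd integer above $8\log(1/\gamma)$. Replace undefined outputs by 1, and take the median for each rate. By Hoeffding's inequality, more than half the blocks succeed with probability at least $1-\gamma$. In that case all the medians have error at most $\epsilon$.

*Lower bound.* For densities $f,g$, write $\operatorname{Hel}(f,g)=\|\sqrt f-\sqrt g\|_2$. Let $\operatorname{Hel}_n$ be this distance between the laws of $T$ given $H=n$ under the two chains. By lemma 1, it vanishes for $n\le20\ell$.

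For $n>20\ell$, lemmas 1 and 5 show that six of the exponential means are at least $\kappa=R\ell^2/2$ under both chains. Three come from $A^{(n-1)}$ and three from $A^{(n)}$. So lemma 8 of the appendix applies. For $20\ell<n<N$, lemmas 4, 5 and 6 give
$$\operatorname{Hel}_n\le\frac{\eta}{\ell\kappa}+\frac{C\eta NR}{\kappa^2}\le\frac{C\eta}{N^3R}.$$
For $n=N$, lemmas 4 and 7 give
$$\operatorname{Hel}_N\le\frac{C\eta N}{\kappa^2}\le\frac{C\eta}{N^3R^2}.$$
Both chains have the same law of $H$. By (4.5), the distance between the two joint laws of $(T,H)$ satisfies
$$\operatorname{Hel}^2=\sum_np_n\operatorname{Hel}_n^2\le\frac{C\eta^2}{N^7R^4}+\frac{C\eta^2}{N^7R^5}\le\frac{C\epsilon^2}{N^7e^{4B}}.\tag{4.11}$$

Let $\mathcal A=1-\operatorname{Hel}^2/2$ be the affinity of the joint laws. We claim that $\log(1/\mathcal A)\le C\operatorname{Hel}^2$. This is clear if $\operatorname{Hel}^2\le1$. Otherwise (4.11) bounds $N$ by an absolute constant, and it suffices to show $\mathcal A\ge4^{-N}$. Two exponential laws whose means have ratio in $[7/9,9/7]$ have affinity at least $1/2$. Affinity is multiplicative over independent coordinates and does not decrease when they are summed. So $\mathcal A\ge4^{-N}$ by lemmas 1 and 6.

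By (4.4), a successful estimator yields a test between the two chains with both error probabilities at most $\gamma$. For any test between densities $f$ and $g$, the sum of the error probabilities is at least $\int\min(f,g)\ge\frac12(\int\sqrt{fg})^2$; see [13, chapter 2]. For $L$ independent pairs this reads $2\gamma\ge\frac12\mathcal A^{2L}$. Hence
$$L\ge\frac{\log(1/(4\gamma))}{2\log(1/\mathcal A)}.$$
Since $\log(1/(4\gamma))\ge\frac13\log(1/\gamma)$, the result follows from (4.11). ∎

## 5. Examples

The following examples are computed analytically.

**Example 1. Error propagation in a flat landscape.** Let all positive rates equal 1, as in example 5 of [2]. For $n<N$,
$$p_n=\frac1{n(n+1)},\qquad w_n=n^2,\qquad u_n=M^{(n)}=\frac{2n+1}6,\qquad t_n=\frac{2n^2+2n-1}6.$$
For $2\le n<N$, equations (3.1) and (3.2) give, to first order in the perturbation,
$$\log\frac{\hat\lambda_n}{\lambda_n}=-\frac{n+1}ne_n+2e_{n-1}-\frac{n-1}ne_{n-2}+O(n\rho_n).\tag{5.1}$$
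Take $\hat\Pi^{(k)}=\Pi^{(k)}+(-1)^kD$ for $1\le k<N$, and leave $M^{(k)}$ unchanged. By (2.1), to first order in $D$,
$$\hat t_k-t_k=\tfrac13(-1)^{k+1}k(k+1)(2k^2-1)D\qquad(2\le k<N).$$
Also $\rho_n=O(n^2D)$. Substituting in (5.1),
$$\lim_{D\downarrow0}D^{-1}|\log(\hat\lambda_n/\lambda_n)|=\tfrac8{15}n^5+O(n^4).$$
So the exponent in corollary 1 is optimal.

**Example 2. Sampling error in a flat landscape.** For the same chain and $n<N$ we have $\theta_i^{(n)}=4\sin^2(i\pi/(2n+2))$. Thus $\sum_i(\alpha_i^{(n)})^2\sim n^4/90$ and $\sigma_n^2\sim n^4/45$.

Fix the chain and let $L\to\infty$. The variables $\sqrt L(\hat t_k-t_k)$ become independent normals with variances $\sigma_k^2/p_k\sim k^6/45$, independent also of the errors in $\hat p$. For $k\le n-2$ they enter (5.1) with coefficient $\pm4$. The remaining terms contribute $O(n^6)$ to the variance. Therefore $\sqrt L\log(\hat\lambda_n/\lambda_n)$ has a normal limit whose variance $v_n$ satisfies
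$$v_n\sim\frac{16}{315}n^7\qquad(n\to\infty).$$
A seventh power grows by a factor of 128 between $n=5$ and $n=10$. On short chains such growth is hard to tell from an exponential, which may explain the numerical findings of [2].

**Example 3. A tilted landscape.** Let $\lambda_k=1$ for $k<N$ and $\mu_k=2$. The energy range is $(N-1)\log2$, and $m_k=2^{-k}$, $x_k=2^k-1$. Site $N$ is reached with probability $1/(2^N-1)$, so order $2^N$ trajectories are needed to detect a change in $\mu_N$. On the other hand $t_k\le2k$ and $1/p_k\le2^{k+1}$, so theorem 3 holds with $V=O(N^22^N)$. Here the exponential cost is real, although it is far below the worst case for this energy range.

## 6. Conclusions

We have inverted the extinction time data of a birth-death chain in closed form and described which data can occur. Errors in the conditional means pass along the chain through an alternating sum and are not repeatedly amplified. For rates in $[1/K,K]$ and under (4.1), the worst-case sample size is of order $N^7e^{4B}\epsilon^{-2}\log(1/\gamma)$ for $\gamma\le1/8$. The two statistics per site chosen by Zhou and Fok therefore attain the optimal worst-case order among all uses of the pairs $(T,H)$.

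Several questions remain. Theorem 4 concerns the worst chain in a class, and for a particular landscape other features of the extinction time distribution may give better estimates. We have not determined the best constants or the dependence on $K$. Networks with loops and force-ramp protocols, both raised in [2], are not covered.

## Appendix. Distance between sums of exponentials

**Lemma 8.** Let $f^\pm$ be the density of a finite sum of independent exponential variables with means $\alpha_i^\pm$, indexed by the same set. Suppose that six indices satisfy $\min(\alpha_i^+,\alpha_i^-)\ge\kappa>0$. Then
$$\operatorname{Hel}(f^+,f^-)\le\frac1\kappa\Big|\sum_i(\alpha_i^+-\alpha_i^-)\Big|+\frac1{\kappa^2}\sum_i\big|(\alpha_i^+)^2-(\alpha_i^-)^2\big|.$$

**Proof.** Put $\dot\alpha_i=\alpha_i^+-\alpha_i^-$ and $\alpha_i=\alpha_i^-+v\dot\alpha_i$ for $0\le v\le1$. Let $f=f_v$ be the corresponding density, which is positive and smooth in $v$ for $t>0$. Let $\varphi_i$ be the exponential density with mean $\alpha_i$. Differentiate the Laplace transform $\prod_i(1+\alpha_is)^{-1}$ in $v$, and use
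$$\frac s{1+\alpha s}=s-\frac{\alpha s^2}{1+\alpha s}.$$
This gives
$$\partial_vf=-\Big(\sum_i\dot\alpha_i\Big)f'+\sum_i\alpha_i\dot\alpha_i\,(f*\varphi_i)''.\tag{A.1}$$

Let $g$ be the gamma density with shape 5 and scale $\kappa$. Direct integration gives
$$\int\frac{(g')^2}g=\frac1{3\kappa^2},\qquad\int\frac{(g'')^2}g=\frac7{3\kappa^4}.$$
An exponential law with mean $\alpha\ge\kappa$ has the one with mean $\kappa$ as a convolution factor, because
$$\frac1{1+\alpha s}=\frac1{1+\kappa s}\Big(\frac\kappa\alpha+\frac{1-\kappa/\alpha}{1+\alpha s}\Big).$$
For each $i$, apply this to five of the six given indices other than $i$. We obtain $f=g*\varphi_i*\nu_i$ for a probability measure $\nu_i$.

Since $(\varphi_i*\varphi_i)(t)=(t/\alpha_i)\varphi_i(t)$, Cauchy–Schwarz gives the pointwise bounds
$$\frac{(f')^2}f\le\frac{(g')^2}g*\varphi_i*\nu_i,\qquad\frac{((f*\varphi_i)'')^2}f\le\frac{(g'')^2}g*\Big(\frac{t^2}{\alpha_i^2}\varphi_i\Big)*\nu_i.$$
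The right sides have integrals $1/(3\kappa^2)$ and $14/(3\kappa^4)$. By (A.1),
$$\Big\|\frac{\partial_vf}{\sqrt f}\Big\|_2\le\frac{|\sum_i\dot\alpha_i|}{\sqrt3\,\kappa}+\frac{\sqrt{14/3}}{\kappa^2}\sum_i\alpha_i|\dot\alpha_i|.$$
Minkowski's inequality gives $\operatorname{Hel}(f^+,f^-)\le\frac12\int_0^1\|\partial_vf/\sqrt f\|_2\,dv$. The lemma follows, since $\int_0^1\alpha_i|\dot\alpha_i|\,dv=\frac12|(\alpha_i^+)^2-(\alpha_i^-)^2|$. ∎
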